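\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FD}{\textsc{Fair $k$-Division Under Conflicts}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Fair allocation with conflict graphs: a simpler proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items, forming the vertices of a conflict graph, are to be given to a
fixed number $k$ of agents. Each agent must receive an independent set, and the
smallest total profit of an agent is to be maximized. Chiarelli, Krnc, Milani\v{c},
Pferschy, Piva\v{c}, and Schauer proved that this problem has pseudo-polynomial
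algorithms and an FPTAS on cocomparability graphs, biconvex bipartite graphs,
chordal graphs, and graphs of bounded treewidth, and that for $k\ge2$ it is
strongly NP-hard on bipartite graphs and on their line graphs. We give a simpler
proof of this classification. One recurrence replaces the four algorithms, and each
graph class needs only a short count of its subproblems. All four running time
bounds improve. The FPTAS follows by rounding the input, and the hardness results
by direct reductions from \textsc{Clique} and \textsc{3-Sat}.
\end{abstract}

\section{Introduction}

A basic task in fair division is to share out indivisible items so that the
worst-off agent does as well as possible. Often some pairs of items cannot go to
the same agent, for example two jobs that overlap in time. These pairs form the
edges of a \emph{conflict graph}. Chiarelli et al.~\cite{source} introduced the
resulting optimization problem and determined its complexity on six classes of
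conflict graphs. The purpose of this paper is to prove their classification with
less work.

\subsection{Problem definitions}

A \emph{partial $k$-coloring} of a graph $G=(V,E)$ is a tuple $(X_1,\dots,X_k)$ of
pairwise disjoint independent sets; $X_j$ is the bundle of agent $j$. Given profit
functions $p_1,\dots,p_k\colon V\to\mathbb{Z}_{\ge0}$, write
$p_j(X)=\sum_{v\in X}p_j(v)$. The \emph{profile} of the coloring is
$(p_1(X_1),\dots,p_k(X_k))$, and its \emph{satisfaction level} is the smallest
entry of the profile.

\medskip\noindent\FD\\[0.5ex]
\begin{tabular}{@{}ll}
\textbf{Input:} & A graph $G$ with profit functions $p_1,\dots,p_k$.\\
\textbf{Task:} & Find a partial $k$-coloring whose satisfaction level is largest.
\end{tabular}

\medskip\noindent
The decision version asks whether a given level $q$ can be reached. The number $k$
is a constant throughout, and we put
\[
 n=|V|,\qquad Q=\max_j p_j(V),\qquad R=(Q+1)^k .
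\]
Thus there are at most $R$ different profiles.

\subsection{Our goal and contributions}

The main result of~\cite{source} is spread over several theorems there. We collect
it in one statement, with the running times that we obtain.

\begin{maintheorem}
For every fixed $k\ge1$, the following hold for \FD.
\begin{enumerate}
\item[(a)] If $k\ge2$, the decision version is strongly NP-complete on bipartite
graphs, even with identical profit functions, and on line graphs of bipartite graphs.
\item[(b)] On each class in the table, the problem can be solved within the time in
the last column.
\item[(c)] On each class in the table, the problem has a fully polynomial time
approximation scheme (FPTAS).
\end{enumerate}
\end{maintheorem}

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Conflict graph & Bound in~\cite{source} & Bound proved here\\
\hline
cocomparability & $\Oh(n^{k+2}R)$ & $\Oh(n^{k+1}(n+R))$\\
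biconvex bipartite, $c$ components & $\Oh(n^{3k+2}R+(c-1)R^2)$ & $\Oh(n^{k+1}(n+R))$\\
chordal & $\Oh(n^{k+2}R^2)$ & $\Oh(n^{k+1}(n+R^2))$\\
treewidth at most $\ell$, $\ell$ fixed & $\Oh(n^2(n+R^2))$ & $\Oh(n(n+R^2))$\\
\hline
\end{tabular}
\end{center}

Most of the work in~\cite{source} goes into part~(b). Its dynamic programs record
items that the agents \emph{have received}. Which items must be recorded depends on
the graph class, and so do the recurrences and their correctness proofs. We record
instead the items that each agent \emph{may still receive}. This gives one
recurrence that is correct for every graph (Lemma~\ref{lem:rec}), and the graph
class enters only when we count subproblems.

As a result we need no nice tree decompositions, with their four types of nodes. In
the biconvex case we need neither the structure theorem of Abbas and
Stewart~\cite{AS}, nor guessed boundary vertices, nor a separate step for merging
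components. Our argument for this case covers all convex bipartite graphs.

Part~(c) uses the exact algorithm as it stands, so no rounding errors have to be
followed through a dynamic program. In part~(a), the bipartite reduction for two
agents uses only unit profits. The line graph reduction starts from \textsc{3-Sat},
whereas the one in~\cite{source} rests on a hardness theorem of
P\'alv\"olgyi~\cite{Pal}. The three parts are proved in
Sections~\ref{sec:hard}, \ref{sec:alg}, and~\ref{sec:apx}. We do not revisit the
auxiliary results of~\cite{source}, such as inapproximability on general graphs.

\subsection{Overview of related work}

The closest later work is~\cite{sequel}, which gives separate dynamic programs for
convex bipartite graphs, bounded clique-width, and bounded tree-independence
number. Its bound for connected convex bipartite graphs is $\Oh(n^{3k+1}R^2)$. It
also points to a second route to convex bipartite graphs through thinness, and
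raises mim-width as a possible generalization. These two parameters cannot account
for all of part~(b), as they are unbounded on chordal graphs and on cocomparability
graphs~\cite{KKST}.

Our ingredients are known, and the contribution lies in combining them into one
short proof. Identifying partial solutions by their neighborhoods across a cut is
the method of Bui-Xuan, Telle, and Vatshelle~\cite{BTV}. Razgon~\cite{Raz} and
Bergougnoux, Korhonen, and Razgon~\cite{BKR} count only the neighborhoods of
independent sets; along a linear order, our lists are the complements of Razgon's
traces. Branching along a tree while caching subproblems is familiar from AND/OR
search~\cite{DM}, and the tree in Lemma~\ref{lem:tree} is the elimination tree of
sparse matrix factorization~\cite{Liu}. That only the last vertex of an independent
set matters in a cocomparability graph is already the key observation
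in~\cite{source}. Orderings of convex graphs with nested neighborhoods across cuts
appear in the work of Belmonte and Vatshelle~\cite{BV}.

The rounding in Section~\ref{sec:apx} is profit scaling in the manner of Ibarra and
Kim~\cite{IK}. Our bipartite reduction simplifies the one in~\cite{source}; encoding
\textsc{Clique} in an incidence graph is an older device, see~\cite{Joh}. Passing
from two agents to $k$ by adding items is also taken from~\cite{source}. The
variable cycles in our line graph reduction follow the standard reduction to
three-dimensional matching~\cite{GJ}, and the hardness of finding disjoint matchings
in prescribed edge sets goes back at least to Frieze~\cite{Fri}.

\subsection{Definitions and notation}

Graphs are finite and simple. We write $N(v)$ for the set of neighbors of $v$ in
$G$, and $N(X)=\bigcup_{v\in X}N(v)$. For sets of vectors,
$P+P'=\{a+b: a\in P,\ b\in P'\}$, and an empty sum equals $\{0\}$. In the bounds of
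part~(b), arithmetic operations and array accesses have unit cost.

A \emph{cocomparability graph} is one whose complement has a transitive
orientation. A bipartite graph with sides $A,B$ is \emph{convex} if $A$ can be
ordered so that every $N(b)$, $b\in B$, is an interval; it is \emph{biconvex} if
this also holds with the sides exchanged. A graph is \emph{chordal} if it has no
induced cycle of length at least four.

Besides the NP-completeness of \textsc{Clique} and \textsc{3-Sat}~\cite{GJ}, we use
only the following classical facts. In each of them, the object can be computed in
time $\Oh(n^2)$.
\begin{enumerate}
\item[(F1)] A cocomparability graph has a vertex ordering in which $u<v<w$ and
$uv,vw\notin E$ imply $uw\notin E$. (Topologically sort a transitive orientation of
the complement~\cite{Spi}.)
\item[(F2)] A convex bipartite graph has sides $A,B$ and an ordering of $A$ as in
the definition. (Apply~\cite{BL} to both sides of each component.)
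\item[(F3)] A chordal graph has a vertex ordering in which the earlier neighbors of
each vertex form a clique~\cite{RTL}.
\item[(F4)] For fixed $\ell$, a graph of treewidth at most $\ell$ is a spanning
subgraph of a chordal graph whose cliques have at most $\ell+1$ vertices. (Find a
tree decomposition by~\cite{Bod} and make each bag a clique;
see~\cite[Chapter~12]{Die}.)
\end{enumerate}

\section{Hardness results}\label{sec:hard}

The decision problem is in NP, with the coloring as a certificate. Both reductions
below use only polynomially bounded numbers, so they prove strong NP-hardness.

\begin{theorem}\label{thm:bip}
For every $k\ge2$, the decision version of \FD{} is strongly NP-complete on
bipartite graphs, even with identical profit functions.
\end{theorem}

\begin{proof}
First let $k=2$. Take an instance of \textsc{Clique}, asking for a clique of size
$\ell\ge4$ in $G=(V,E)$. By adding isolated vertices we may assume $|V|>|E|+2\ell$.
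Put $f(c)=\binom c2-c$ and $q=|V|+f(\ell)$. The conflict graph has sides $V$ and
$E\cup Y$, where $Y$ is a set of new vertices that brings the total number of
vertices to $2q+\ell$. Thus $|Y|=|V|-|E|-\ell+2\binom\ell2>\ell$. Join each $e\in E$
to its two ends, and each vertex of $Y$ to all of $V$. All profits are $1$.

If $C$ is a clique of size $\ell$, let $X_1$ consist of $V\setminus C$ and the edges
inside $C$, and let $X_2=(E\cup Y)\setminus X_1$. Both sets are independent,
$|X_1|=q$, and only $C$ is uncolored, so $|X_2|=q$.

Conversely, let $(X_1,X_2)$ have level at least $q$. At most $\ell$ vertices are
uncolored, so both $V$ and $Y$ contain colored vertices. No independent set meets
both, so we may assume that $X_1$ avoids $Y$ and $X_2$ avoids $V$. Then
$C=V\setminus X_1$ is uncolored, whence $c=|C|\le\ell$. Every edge in $X_1\cap E$
has both ends in $C$, and therefore
\[
 |V|+f(\ell)\le |X_1|\le |V|-c+\binom c2=|V|+f(c).
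\]
Since $\ell\ge4$, we have $f(c)<f(\ell)$ whenever $0\le c<\ell$. Hence $c=\ell$ and
equality holds throughout, so $C$ is a clique.

For $k>2$, add $k-2$ isolated vertices of profit $q$, and give all agents the same
profit function. The new items can satisfy $k-2$ agents, while in any coloring at
least two agents receive none of them. So the answer is unchanged.
\end{proof}

\begin{theorem}\label{thm:line}
For every $k\ge2$, the decision version of \FD{} is strongly NP-complete on line
graphs of bipartite graphs.
\end{theorem}

\begin{proof}
In the line graph of a graph $H$, the items are the edges of $H$ and the bundles are
matchings. First let $k=2$. Take a formula with three literals per clause, and list
each clause twice, so that every variable occurs at least twice. Let $U$ be the set
of occurrences of literals. We build a bipartite graph $H$ with $U$ as one side.
\begin{itemize}
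\item For each variable $x$, add an even cycle alternating between the occurrences
of $x$ (of either sign) and new vertices. Call the two perfect matchings of this
cycle $M_x$ and $M_{\neg x}$. For an occurrence $u$ of a literal $\lambda$, let $e_u$
be the edge of $M_\lambda$ at $u$.
\item For each clause, add two new vertices and join both to its three occurrences.
\end{itemize}
Agent~1 has profit $1$ on the cycle edges. Agent~2 has profit $1$ on the clause
edges and on the edges $e_u$. All other profits are $0$, and $q=|U|$. So an agent
reaches $q$ exactly when the profitable edges of its matching cover $U$.

Agent~1 can do this precisely by taking one of $M_x,M_{\neg x}$ for each $x$. Such
choices correspond to truth assignments: call $\lambda$ false if $M_\lambda$ is
taken. The edges $e_u$ left for agent~2 are then those of the true occurrences, and
they form a matching. The clause edges can cover any two occurrences in a clause,
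but not all three. Hence agent~2 can cover $U$ if and only if every clause contains
a true literal.

For $k>2$, add $k-2$ isolated edges to $H$. They have profit $0$ for agents~1 and~2
and profit $q$ for the other agents, who value nothing else. The answer is unchanged.
\end{proof}

\section{Pseudo-polynomial algorithms for special graph classes}\label{sec:alg}

An \emph{elimination tree} of $G=(V,E)$ is a rooted tree on $V$ such that every edge
of $G$ joins a vertex to one of its ancestors. Any ordering of $V$, read as a path
rooted at its first vertex, is an example; we call it an \emph{elimination path}.
Let $D_v$ consist of $v$ and its descendants.

\begin{definition}
A \emph{list at $v$} is a set of the form $D_v\setminus N(X)$, where $X$ is a
(possibly empty) independent set of proper ancestors of $v$.
\end{definition}

A list is the part of $D_v$ still open to an agent who holds $X$. Many sets $X$ may
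give the same list.

\begin{lemma}\label{lem:rec}
Given an elimination tree of $G$ with at most $t$ lists at each vertex, \FD{} can be
solved in time $\Oh(t^kn(n+R^2))$. For an elimination path, the time is
$\Oh(t^kn(n+R))$.
\end{lemma}

\begin{proof}
For a tuple $L=(L_1,\dots,L_k)$ of lists at $v$, let $P(v,L)$ be the set of profiles
of partial $k$-colorings that \emph{respect} $L$, meaning that $X_i\subseteq L_i$ for
all $i$. At the root $r$ the only list is $V$, and $P(r,(V,\dots,V))$ is the set of
all profiles.

We branch on the owner $j$ of $v$. Either $v$ stays uncolored, which we write as
$j=0$, or $j$ is an agent with $v\in L_j$. Put $L^0=L$ and $g_0=0$. For $j\ge1$,
obtain $L^j$ from $L$ by deleting $N(v)$ from $L_j$, and let $g_j$ be the vector with
$p_j(v)$ in position $j$ and zeros elsewhere. Then
\begin{equation}\label{eq:rec}
 P(v,L)=\bigcup_{j\,:\ j=0\text{ or }v\in L_j}
 \Bigl(\{g_j\}+\sum_{c\text{ child of }v}P(c,\,L^j\cap D_c)\Bigr),
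\end{equation}
where the intersection is taken in each entry. Indeed, once $j$ is chosen, it
remains to choose a partial coloring of $D_v\setminus\{v\}$ that respects $L^j$. The
sets $D_c$ partition $D_v\setminus\{v\}$ and no edge joins two of them, so they are
colored independently and their profiles add up.

The entries of $L^j\cap D_c$ are lists at $c$. To see this, let
$L_i=D_v\setminus N(X)$. The new $i$-th entry is $D_c\setminus N(X)$ if $i\ne j$.
If $i=j$ it is $D_c\setminus N(X\cup\{v\})$, and $X\cup\{v\}$ is independent because
$v\in L_j$.

Evaluate~\eqref{eq:rec} recursively from the root, computing each $P(v,L)$ only
once. Store it as an array indexed by $\{0,\dots,Q\}^k$, in a trie keyed by $v$ and
the $kn$-bit incidence vector of $L$. Forming and looking up a key takes time
$\Oh(n)$, a union $\Oh(R)$, and a sum of two sets $\Oh(R^2)$. A vertex with $d$
children has at most $t^k$ tuples $L$, each needing $\Oh(d+1)$ such operations.
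Summing over the vertices gives the first bound. On a path, every sum is a
translation by $g_j$ and takes time $\Oh(R)$, which gives the second.

Finally, pick a profile at the root whose smallest entry is largest. If each
computed vector keeps a pointer to one way in which it arose, following the
pointers yields an optimal coloring.
\end{proof}

It remains to find, for each graph class, a tree with few lists.

\subsection{Cocomparability graphs}

\begin{theorem}\label{thm:cocomp}
For every $k\ge1$, \FD{} can be solved in time $\Oh(n^{k+1}(n+R))$ on
cocomparability graphs.
\end{theorem}

\begin{proof}
Use the ordering in (F1) as an elimination path. Let $X$ be a nonempty independent
set of vertices before $v$, with last vertex $x$. By (F1), a vertex of $D_v$ that is
not adjacent to $x$ has no neighbor in $X$. Hence
$D_v\setminus N(X)=D_v\setminus N(x)$. Counting also $X=\emptyset$, there are at most
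$n$ lists at $v$, and Lemma~\ref{lem:rec} applies with $t=n$.
\end{proof}

\subsection{Biconvex bipartite graphs}

\begin{theorem}\label{thm:convex}
For every $k\ge1$, \FD{} can be solved in time $\Oh(n^{k+1}(n+R))$ on convex
bipartite graphs, and hence on biconvex bipartite graphs, connected or not.
\end{theorem}

\begin{proof}
Order $A$ as in (F2). Insert each $b\in B$ into the gap just before its first
neighbor, with isolated vertices of $B$ at the very beginning. Use the result as an
elimination path.

A vertex of $A$ has no later neighbors. The neighbors of $b\in B$ form an initial
segment of the vertices of $A$ that come after $b$. So for every $x<v$, the set
$N(x)\cap D_v$ is a possibly empty initial segment of $A\cap D_v$. These sets are
nested, so every nonempty set $X$ of vertices before $v$ contains an $x$ with
$D_v\setminus N(X)=D_v\setminus N(x)$. Again Lemma~\ref{lem:rec} applies with $t=n$.
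\end{proof}

\subsection{Chordal graphs and graphs with bounded treewidth}

\begin{lemma}\label{lem:tree}
Let $G$ be a spanning subgraph of a chordal graph $H$. Order $H$ as in (F3), and let
$K(v)$ be the set of earlier neighbors of $v$ in $H$. In time $\Oh(n^2)$ one can find
an elimination tree of $G$ such that, for every $v$, each proper ancestor of $v$ with
a neighbor in $D_v$ belongs to $K(v)$.
\end{lemma}

\begin{proof}
Let the first vertex $r$ be the root. As the parent $u$ of $w\ne r$ take the last
vertex of $K(w)$, or $r$ if $K(w)=\emptyset$. Since $K(w)$ is a clique of $H$, we
have $K(w)\subseteq\{u\}\cup K(u)$. For $w\in D_v$, applying this along the tree path
$w=u_0,u_1,\dots,u_h=v$ gives
\[
 K(w)\subseteq\{u_1,\dots,u_h\}\cup K(v).
\]
For $v=r$ we have $K(r)=\emptyset$, so all earlier neighbors of $w$ are ancestors of
$w$. Thus the tree is an elimination tree. For general $v$, a proper ancestor of $v$
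adjacent to $w$ precedes $w$, so it lies in $K(w)$. It is none of the $u_i$, so it
lies in $K(v)$.
\end{proof}

\begin{theorem}\label{thm:chordal}
For every $k\ge1$, \FD{} can be solved in time $\Oh(n^{k+1}(n+R^2))$ on chordal
graphs and, for every fixed $\ell$, in time $\Oh(n(n+R^2))$ on graphs of treewidth at
most $\ell$.
\end{theorem}

\begin{proof}
In the tree of Lemma~\ref{lem:tree}, the list $D_v\setminus N(X)$ depends only on
$X\cap K(v)$. If $G$ is chordal, take $H=G$. The independent set $X$ has at most one
vertex in the clique $K(v)$, so Lemma~\ref{lem:rec} applies with $t=n$. If $G$ has
treewidth at most $\ell$, take $H$ from (F4). Then $|K(v)|\le\ell$, since
$K(v)\cup\{v\}$ is a clique of $H$, so Lemma~\ref{lem:rec} applies with $t=2^\ell$.
\end{proof}

\section{Approximation}\label{sec:apx}

Let $z^*$ be the optimal satisfaction level. Given a rational $\eps\in(0,1]$, an
FPTAS must find a partial $k$-coloring of level at least $z^*/(1+\eps)$, in time
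polynomial in the input length and $1/\eps$.

\begin{theorem}\label{thm:fptas}
Fix $k\ge1$. If \FD{} can be solved on a graph class in time polynomial in $n$ and
$Q$, then it has an FPTAS on that class.
\end{theorem}

\begin{proof}
For each positive number $z$ among the $kn$ profits, put $\delta=\eps z/(2n)$ and
solve the problem exactly on the same graph with profits
\[
 p'_j(v)=\bigl\lfloor \min\{p_j(v),nz\}/\delta\bigr\rfloor\le 2n^2/\eps .
\]
Among the resulting colorings and the empty one, return the best under the original
profits. The running time is polynomial in the input length and $1/\eps$.

We may assume $z^*>0$. Let $(X_1^*,\dots,X_k^*)$ be optimal, and consider the run with
$z=\min_j\max_{v\in X_j^*}p_j(v)$, so that $z\le z^*\le nz$. After the profits are
capped at $nz$, each $X_j^*$ is still worth at least $z^*$ to agent $j$, because a
capped item is worth that much by itself. Rounding down to multiples of $\delta$
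loses at most $n\delta\le\eps z^*/2$ per agent. So the coloring $(X_1,\dots,X_k)$
found in this run satisfies
\[
 \min_j p_j(X_j)\ge\delta\min_j p'_j(X_j)\ge\delta\min_j p'_j(X_j^*)
 \ge\Bigl(1-\frac\eps2\Bigr)z^*\ge\frac{z^*}{1+\eps}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:bip} and~\ref{thm:line} prove part~(a) of the Main Theorem, and
Theorems~\ref{thm:cocomp}, \ref{thm:convex}, and~\ref{thm:chordal} prove part~(b).
Part~(c) follows from part~(b) and Theorem~\ref{thm:fptas}.

\section{Conclusions}

The four tractable classes of~\cite{source} share one property: an elimination tree
with polynomially many lists at each vertex can be found in polynomial time. This
property mentions neither the profits nor the number of agents. By
Lemma~\ref{lem:rec} and Theorem~\ref{thm:fptas}, any graph class that has it admits
a pseudo-polynomial algorithm and an FPTAS for every fixed $k$. Our results do not
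settle the questions raised in~\cite{source} about chordal bipartite and planar
bipartite conflict graphs.

\end{document}
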